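\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\conv}{\operatorname{conv}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\MIX}{\mathsf{MIX}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\norm}[1]{\lVert#1\rVert}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\title{A dichotomy for shadow tomography of correlated quantum noise}
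\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The outcomes of $M$ experiments on an unknown Pauli channel can be predicted from a number of queries that is polylogarithmic in $M$, however the errors are correlated. We determine which other models of correlated local noise have this property. Fix a compact set of finite-dimensional single-site channels, the \emph{alphabet}, and let the unknown channel be an arbitrary mixture of their $n$-fold tensor products. We prove that there are only two possibilities. If one product probe state maximizes the Holevo information of every ensemble of such channels, for all $n$, then $O(\varepsilon^{-2}\log^2(M/\varepsilon))$ queries suffice for accuracy $\varepsilon$. Otherwise, for every fixed $\varepsilon<1/2$, large $n$, and $M$ up to $2^{\Omega(n)}$, even adaptive algorithms with quantum memory need $\Omega(M)$ queries. We make the criterion explicit for unitary alphabets, for a single type of fault, for alphabets containing the identity and a depolarizing channel, and for finite classical alphabets. A qubit alphabet containing the identity and a depolarizing channel is tractable if and only if it consists of Pauli channels in a common basis. Adding any one non-Pauli channel to the Pauli operators forces the linear lower bound. Our results concern query complexity, not running time.
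\end{abstract}

\section{Introduction}

Shadow tomography predicts the outcomes of many measurements on a quantum state from very few copies~\cite{Aar18,BO21}. It works for every state. For channels this fails, since a channel can hide its behavior on an input that the learner never tries. One has to assume something about the channel, and the question is which assumptions suffice.

Raza, Caro, Eisert and Khatri~\cite{RCEK24} obtained two positive results in this direction. First, mixtures of $K$ known channels can be learned online with $O(\varepsilon^{-2}\log K)$ mistakes. Second, one such class, the Pauli channels, admits shadow tomography. Their shadow tomography algorithm always uses a maximally entangled input. It applies to other channels only up to an error given by the distance to the Pauli twirl. They proposed using online learning as a route to shadow tomography for further classes.

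The natural next classes are obtained by changing the local faults. A Pauli channel applies one of $I,X,Y,Z$ to each qubit, according to an arbitrary joint distribution. Devices also suffer from over-rotations and relaxation, and these faults can be correlated too. For any finite list $\sS$ of local faults, the resulting class is online learnable with $O(\varepsilon^{-2}n\log|\sS|)$ mistakes by~\cite{RCEK24}. Online learning therefore sees no difference between these models and the Pauli model.

We show that shadow tomography separates them sharply. Either a single product input does the job, as it does for Pauli channels, or no algorithm is substantially better than running the experiments one at a time. We characterize the first case and show that it is very restrictive.

\subsection{Statement of the problem}

An \emph{alphabet} is a nonempty compact set $\sS$ of channels from a system $A$ to a system $B$, of finite dimensions $d_A$ and $d_B$. Its \emph{correlated noise model} on $n$ sites is
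\begin{equation}
\MIX_n(\sS):=\conv\{\Lambda_1\otimes\cdots\otimes\Lambda_n:\Lambda_1,\dots,\Lambda_n\in\sS\}.
\end{equation}
A \emph{test} $E$ consists of a state $\varphi$ on $RA^n$ and an effect $0\le P\le I$ on $RB^n$, where $R$ is any finite-dimensional reference system. Its value on a channel $\N$ is $E(\N):=\Tr[P(\id\otimes\N)(\varphi)]$.

\begin{problem}[Shadow tomography of correlated noise]
Given queries to an unknown $\N\in\MIX_n(\sS)$ and tests $E_1,\dots,E_M$, estimate all the values $E_j(\N)$ to within $\varepsilon$, with overall success probability at least $2/3$.
\end{problem}

A query is one use of $\N$. The algorithm may keep a quantum memory and apply arbitrary operations between queries. We write $Q_\sS(n,M,\varepsilon)$ for the worst-case query complexity when the tests are given in advance. We write $Q^{\rm on}_\sS(n,M,\varepsilon)$ for the online version, in which each test is chosen after the previous estimate is announced. Clearly $Q_\sS\le Q_\sS^{\rm on}$, and running each test separately gives $Q^{\rm on}_\sS=O(\varepsilon^{-2}M\log(2M))$.

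A \emph{probe} is a density operator $\rho$ on the input of a channel. Using it means sending in half of a purification $\psi_\rho$, which produces the state
\[
\N[\rho]:=(\id\otimes\N)(\psi_\rho).
\]
For a finite ensemble $e=(p_x,\N_x)_x$ of channels, let $\chi(e,\rho)$ be the Holevo information of the state ensemble $(p_x,\N_x[\rho])_x$, and let $\chi^*(e):=\max_\rho\chi(e,\rho)$.

\begin{definition}[Universal probe]
A single-site probe $\rho$ is \emph{universal} for $\sS$ if $\chi(e,\rho^{\otimes n})=\chi^*(e)$ for every $n$ and every finite ensemble $e$ in $\MIX_n(\sS)$.
\end{definition}

\subsection{Overview of the main results}

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\sS$ be an alphabet, let $\varepsilon\in(0,1/2)$, and put $\nu:=n\log(2d_Ad_B)$.
\begin{enumerate}
\item[(a)] If $\sS$ has a universal probe $\rho$, then for all $n$ and $M$,
\[
Q_\sS(n,M,\varepsilon)=O\!\left(\frac{\log^2(M/\varepsilon)}{\varepsilon^2}\right),
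\qquad
Q^{\rm on}_\sS(n,M,\varepsilon)=O\!\left(\frac{\sqrt\nu\,\log(\nu M/\varepsilon)}{\varepsilon^3}\right).
\]
The implied constants are absolute, and every query uses the probe $\rho^{\otimes n}$.
\item[(b)] Otherwise there is $c=c(\sS)>0$ such that, for all $n\ge n_0(\sS,\varepsilon)$ and all $M$,
\[
Q_\sS(n,M,\varepsilon)\ge c\,(1-2\varepsilon)\min\{M,2^{cn}\}.
\]
\end{enumerate}
\end{theorem}

We call $\sS$ \emph{tractable} in case (a) and \emph{hard} in case (b). There is no intermediate behavior, not even a square-root speedup. Moreover, universality is an exact condition. An arbitrarily small failure of it leads to the linear lower bound, with constants that depend on the alphabet. This exactness lets us derive algebraic criteria.

For $A=B$ of dimension $d\ge2$, a \emph{depolarizing channel} is $\mathcal D_q=(1-q)\id+q\Tr[\cdot]I/d$ with $0<q\le1$. We write $J(\Lambda):=\Lambda[I/d]$ for the Choi state.

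\begin{theorem}[Explicit criteria]\label{thm:class}
Let $\sS$ be an alphabet with $A=B$ of dimension $d\geq2$.
\begin{enumerate}
\item[(a)] Suppose $\sS=\{\id,\Lambda\}$, where $\Lambda$ has Kraus operators $K_i$. Then $\sS$ is tractable if and only if some state $\rho$ satisfies
\begin{equation}\label{eq:stoch}
\sum_i\overline{\Tr[\rho K_i]}\,K_i\in\mathbb CI.
\end{equation}
\item[(b)] Suppose $\sS$ consists of unitary channels. Then $\sS$ is tractable if and only if some state $\rho$ satisfies $\Tr[\rho U^\dagger V]=0$ whenever $U,V$ represent distinct members of $\sS$.
\item[(c)] Suppose $\conv\sS$ contains the identity and a depolarizing channel. Then $\sS$ is tractable if and only if
\begin{equation}\label{eq:words}
\Tr_B[J(\Lambda_1)\cdots J(\Lambda_k)]\in\mathbb CI
\qquad\text{for all $k\ge1$ and all }\Lambda_1,\dots,\Lambda_k\in\sS.
\end{equation}
In that case one fixed processor implements every $\Lambda\in\sS$ exactly from one copy of $J(\Lambda)$.
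\end{enumerate}
\end{theorem}

Conditions (a) and (b) are linear constraints on a single-site state. For finite $\sS$, condition (c) can be checked on a basis of a matrix algebra of dimension at most $d^4$. In the setting of (c), shadow tomography is possible only if the noise has a teleportation-like implementation.

\begin{corollary}[Pauli noise is a maximal tractable model]\label{cor:pauli}\leavevmode
\begin{enumerate}
\item[(a)] A qubit alphabet whose convex hull contains the identity and a depolarizing channel is tractable if and only if one change of basis makes all its members Pauli channels.
\item[(b)] For any $m$ and any non-Pauli $m$-qubit channel $\Lambda$, the alphabet consisting of $\Lambda$ and the $m$-qubit Pauli unitaries is hard.
\end{enumerate}
\end{corollary}

Table~\ref{tab} lists some consequences. All of its hard models are online learnable with $O(n/\varepsilon^2)$ mistakes. Making faults rare does not help asymptotically, because replacing $\Lambda$ by $(1-p)\id+p\Lambda$ with fixed $p>0$ does not affect~\eqref{eq:stoch}.

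\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Alphabet & Queries & Criterion\\
\midrule
Pauli unitaries & $O(\log^2M)$ & Theorem~\ref{thm:class}(b)\\
All channels commuting with an irreducible group & $O(\log^2M)$ & Theorem~\ref{thm:class}(c)\\
Identity and reset to $\ket0$ & $O(\log^2M)$ & Theorem~\ref{thm:class}(a)\\
Identity and amplitude damping, $0<\gamma<1$ & $\Omega(M)$ & Theorem~\ref{thm:class}(a)\\
Identity and $e^{-i\theta Z/2}$, $\theta\notin\pi\mathbb Z$ & $\Omega(M)$ & Theorem~\ref{thm:class}(b)\\
Single-qubit Clifford unitaries & $\Omega(M)$ & Theorem~\ref{thm:class}(b)\\
\bottomrule
\end{tabular}
\caption{Query complexity for tests given in advance, fixed $\varepsilon<1/2$, large $n$, and $2\le M\le2^{cn}$.}
\label{tab}
\end{table}

\subsection{Extensions of our results}

Alphabets may be infinite and sites may be large, so the dichotomy extends to models that have no local description.

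\begin{corollary}[Families closed under mixing and tensor products]\label{cor:family}
For each $n$, let $\mathsf C_n$ be a nonempty compact convex set of channels from $A^n$ to $B^n$. Suppose that $\N\otimes\N'\in\mathsf C_{n+m}$ whenever $\N\in\mathsf C_n$ and $\N'\in\mathsf C_m$. Then shadow tomography of $(\mathsf C_n)$ obeys either the query upper bounds of Theorem~\ref{thm:main}(a) or a lower bound as in Theorem~\ref{thm:main}(b).
\end{corollary}

We also classify finite alphabets of classical channels (Proposition~\ref{prop:classical}). This yields a tractable alphabet that cannot be implemented from one copy of any probe output. Hence the entropic condition in Theorem~\ref{thm:main} cannot in general be replaced by such an implementation.

\subsection{Related work}

\paragraph{Shadow tomography.} For states, Jeronimo, Huang and Liu~\cite{JHL26} and Grewal et al.~\cite{GPSTW26} obtained dimension-free polylogarithmic bounds. Chen, O'Donnell, Pelecanos and Wright~\cite{COPW26} matched the classical rates in the online setting. We use these results as black boxes. For channels, the closest work is~\cite{RCEK24}, which treats Pauli noise and observes that unrestricted channels are hard. The exponential lower bounds of~\cite{CZSJ22,Caro24,SKJ26} concern learners with limited entanglement, memory or parallel access. Those of~\cite{RASDG24} concern testing general channels. Our lower bound allows an unrestricted learner and holds inside every model without a universal probe.

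\paragraph{Simulation and optimal inputs.} It is well known that channel problems reduce to state problems when the channels can be implemented from a program state that one query produces. This holds for jointly teleportation-covariant channels~\cite{PLOB17} and, more generally, for the environment-seizable channels of Wilde, Berta, Hirche and Kaur~\cite{WBHK20}. The sufficiency directions of Theorem~\ref{thm:class} use this idea. Our contribution there is necessity. Theorem~\ref{thm:class}(b) reaches the orthogonality conclusion of the no-programming theorem~\cite{NC97} from a hypothesis about query complexity. For maximally mixed $\rho$, condition~\eqref{eq:stoch} describes the stochastic channels studied in~\cite{GSW22}. Jen\v cov\'a and Pl\'avala~\cite{JP16} gave optimality conditions for the input of a single discrimination problem.

\subsection{Techniques and proof overview}

\paragraph{From information to prediction.} A universal probe need not allow us to simulate the channel. It does, however, turn a diamond distance of $\varepsilon$ into a fidelity of at most $e^{-\varepsilon^2/4}$. A minimax argument, in the style of Le Cam's tests between convex sets, then replaces each channel test by measurements on $O(\varepsilon^{-2})$ probe outputs.

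\paragraph{Hiding a channel.} If there is no universal probe, a de Finetti argument gives finitely many ensembles that have no common optimal probe, even an entangled one. Arrange these ensembles in a secret order. An experimenter who knows the order obtains information at a higher rate than one who does not. We amplify this gap using ideas from wiretap coding~\cite{Wyn75,CK78} and the parity step of polarization~\cite{SV03,RW05}. This produces secret \emph{pairs} of channels, which is not yet enough, since repeated queries could reveal the pair. A second code removes this leakage. The resulting channels are almost perfectly distinguishable from one \emph{common} channel, but look exponentially close to it, on average, under any fixed probe.

\paragraph{Excluding a quadratic speedup.} We mix each hidden channel with the common one. We then extend the potential argument of Regev and Schiff for faulty Grover oracles~\cite{RS08} to general channels, which gives a bound linear in $M$.

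\paragraph{Rigidity.} A universal probe is an exact maximizer on every tensor power. Differentiating gives constraints on all powers of certain complex numbers. These force the algebraic conditions of Theorem~\ref{thm:class}.

\subsection{Directions for future work}

We do not know whether tractability is decidable for an arbitrary finite alphabet, nor whether a full-rank universal probe always yields an exact processor as in Theorem~\ref{thm:class}(c). Our hard instances use long-range correlations, and our constant $c(\sS)$ may be very small. It would be useful to find the correct exponent and to understand models with decaying correlations. Faults correlated in time, with control allowed between them, are another open case.

\section{Preliminaries}

\subsection{Basics of quantum information}

Logarithms are to base two, $H$ denotes entropy, $h$ binary entropy, $D(\cdot\|\cdot)$ relative entropy, and $F(\alpha,\beta):=\norm{\sqrt\alpha\sqrt\beta}_1$. We write $\MIX_n$ when the alphabet is clear. These sets are compact and convex, and the family is closed under tensor products and permutations of sites. Put
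\[
d_\rho(\N,\N'):=\tfrac12\norm{\N[\rho]-\N'[\rho]}_1,\qquad
d_\diamond(\N,\N'):=\max_\rho d_\rho(\N,\N')=\max_E\big(E(\N)-E(\N')\big).
\]
We use the following standard facts; see~\cite{Wat18} where no other source is given.

\begin{enumerate}
\item[(F1)] If $\varphi$ has input marginal $\rho$, then a channel on the reference system, independent of $\N$, maps $\N[\rho]$ to $(\id\otimes\N)(\varphi)$.
\item[(F2)] The diamond norm is multiplicative under tensor products, and $\norm\Delta_\diamond=\max_\rho\norm{\Delta[\rho]}_1$ for Hermiticity-preserving $\Delta$. Let $\Delta_s$ be such maps, with $\E_{s\sim\pi}\norm{\Delta_s[\rho]}_1\le\beta$ for all $\rho$. Applying these two facts to $\bigoplus_s\pi_s\Delta_s$ shows that, for independent $s_1,\dots,s_\ell\sim\pi$ and any state $\varphi$,
\[
\E\norm{(\id\otimes\Delta_{s_1}\otimes\cdots\otimes\Delta_{s_\ell})(\varphi)}_1\le\beta^\ell.
\]
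\item[(F3)] States $\alpha,\beta$ at trace distance $T$ satisfy $1-F\le T\le\sqrt{1-F^2}$. Also, $F(\alpha,\beta)=\inf_{Y>0}\frac12(\Tr[\alpha Y]+\Tr[\beta Y^{-1}])$. By Uhlmann's theorem, $F$ is the largest overlap of two given purifications when a contraction may be applied to the purifying system.
\item[(F4)] If a uniform bit $X$ is encoded in states of $B$ at trace distance $T$, and $p=(1-T)/2$, then $p\le H(X|B)\le h(p)$. The upper bound is Fano's inequality. The lower bound follows from $H(X|B)\ge H_{\min}(X|B)=-\log(1-p)$~\cite{KRS09}.
\item[(F5)] Let a finite ensemble of states have Holevo information $a$, and let $0<R<a$. Draw $2^{\lceil Rk\rceil}$ codewords of length $k$ with independent letters from the ensemble. With a suitable decoder, the expected average decoding error tends to zero as $k\to\infty$~\cite{Hol98,SW97}.
\item[(F6)] Permutation-invariant states $\rho_m$ on $A^m$, $m\geq1$, that are consistent under partial traces have the form $\rho_m=\int\rho^{\otimes m}\,d\mu(\rho)$ for one probability measure $\mu$~\cite{HM76}.
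\item[(F7)] For independent random projectors $\Pi_j$ in dimension $D$, with $\norm{\sum_j\E\Pi_j}\le\mu\le\tau$, we have $\Pr[\norm{\sum_j\Pi_j}\ge\tau]\le D(e\mu/\tau)^\tau$~\cite[Theorem~1.1]{Tro12}.
\end{enumerate}

\begin{theorem}[Shadow tomography of states]\label{thm:states}
The expectations of $m\ge2$ effects on an unknown state of dimension $D\geq2$ can all be estimated to within $1/4$, with probability at least $2/3$, from $O(\log^2m)$ copies~\cite[Theorem~1.1]{GPSTW26}. For adaptively chosen effects, $O(\sqrt{\log D}\,\log(m+\log D))$ copies suffice~\cite[Theorem~1.2]{COPW26}.
\end{theorem}

\subsection{The information obtained by a probe}

The tensor product of ensembles is formed by drawing their members independently.

\begin{lemma}\label{lem:chi}
The function $\chi(e,\cdot)$ is continuous, and it has the following properties.
\begin{enumerate}
\item[(a)] If $\rho=\sum_i\lambda_i\rho_i$ is a finite convex combination, then $0\le\chi(e,\rho)-\sum_i\lambda_i\chi(e,\rho_i)\le H(\lambda)$.
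\item[(b)] If $\rho$ has marginals $\rho_1,\dots,\rho_k$, then $\chi(e_1\otimes\cdots\otimes e_k,\rho)\le\sum_t\chi(e_t,\rho_t)$. Equality holds for product $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Continuity follows by using the canonical purification. For (a), use the purification $\sum_i\sqrt{\lambda_i}\ket i\ket{\psi_{\rho_i}}$. After dephasing the first register, the Holevo information is $\sum_i\lambda_i\chi(e,\rho_i)$. Data processing gives the lower bound. The dephasing does not decrease the entropy of the average output, and it increases the entropy of each individual output by at most $H(\lambda)$. This gives the upper bound.

For (b), let $X_1,\dots,X_k$ be the labels and let $Y$ be the output together with the reference. By independence of the labels,
\[
I(X_1\dots X_k;Y)=\sum_tI(X_t;Y|X_{<t})\le\sum_tI(X_t;Y|X_{\ne t}).
\]
Given $X_{\neq t}$, the other channels act on a reference system for the $t$-th one. By (F1), the $t$-th term is at most $\chi(e_t,\rho_t)$. For product $\rho$, use additivity of entropy.
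\end{proof}

The next proposition shows that the product form in the definition of universality is automatic. The use of a polynomial dimension bound is as in the post-selection technique~\cite{CKR09}.

\begin{proposition}[Optimal probes can be taken to be products]\label{prop:product}
Let $\mathsf O_m$ be the set of probes on $A^m$ that attain $\chi^*(e)$ for every finite ensemble $e$ in $\MIX_m$. If $\mathsf O_m\ne\emptyset$ for all $m$, then $\sS$ has a universal probe.
\end{proposition}

\begin{proof}
Each $\mathsf O_m$ is compact, convex by Lemma~\ref{lem:chi}(a), and invariant under permutations. Marginals of optimal probes are optimal. Indeed, let $\sigma\in\mathsf O_{m+1}$, let $e$ be an ensemble in $\MIX_m$, and fix $\Lambda\in\sS$. By Lemma~\ref{lem:chi}(b),
\[
\chi^*(e)\le\chi^*(e\otimes\Lambda)=\chi(e\otimes\Lambda,\sigma)\le\chi(e,\Tr_{m+1}\sigma).
\]
Choose a permutation-invariant element of each $\mathsf O_L$, and pass to a subsequence along which all marginals converge. By (F6), there is a measure $\mu$ with $\rho_m:=\int\rho^{\otimes m}d\mu\in\mathsf O_m$ for all $m$.

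Fix an ensemble $e$ in $\MIX_m$ and an integer $k$. The pairs $(\rho^{\otimes mk},\chi(e,\rho^{\otimes m}))$ form a compact subset of a real vector space of dimension at most $(mk+1)^{d_A^2}+1$. By Carath\'eodory's theorem, their $\mu$-average is a convex combination of polynomially many, in $k$, such pairs. Lemma~\ref{lem:chi} now gives
\[
k\chi^*(e)\le\chi^*(e^{\otimes k})=\chi(e^{\otimes k},\rho_{mk})\le k\int\chi(e,\rho^{\otimes m})\,d\mu(\rho)+O(\log k).
\]
Divide by $k$ and let $k\to\infty$. The integrand is continuous and at most $\chi^*(e)$, so it equals $\chi^*(e)$ on the support of $\mu$. That support does not depend on $e$ or $m$, so each of its points is universal.
\end{proof}

\section{Shadow tomography upper bounds}

In this section $\rho$ is a universal probe, and $\omega_\N:=\N[\rho^{\otimes n}]$ for $\N\in\MIX_n$.

\begin{lemma}[Fidelity bound]\label{lem:fid}
For all $\N,\N'\in\MIX_n$, we have $F(\omega_\N,\omega_{\N'})\le\exp(-d_\diamond(\N,\N')^2/4)$.
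\end{lemma}

\begin{proof}
Let $\delta=d_\diamond(\N,\N')>0$, and let a uniform bit select $\N^{\otimes k}$ or $\N'^{\otimes k}$. Both lie in $\MIX_{nk}$. By Hoeffding's inequality, repeating an optimal test determines the bit with error at most $e^{-k\delta^2/2}$. For large $k$, some probe therefore leaves the bit with conditional entropy at most $h(e^{-k\delta^2/2})$. By universality, so does $\rho^{\otimes nk}$. By (F3) and (F4),
\[
\tfrac14F(\omega_\N,\omega_{\N'})^{2k}\le h(e^{-k\delta^2/2}).
\]
Take $2k$-th roots and let $k\to\infty$.
\end{proof}

\begin{lemma}[From channel tests to effects]\label{lem:effect}
Let $k=\lceil24/\varepsilon^2\rceil$. For every test $E$ and real $\theta$, there is a projector $P_{E,\theta}$ such that, for all $\N\in\MIX_n$,
\[
E(\N)\le\theta\ \Rightarrow\ \Tr[P_{E,\theta}\,\omega_\N^{\otimes k}]\le0.05,
\qquad
E(\N)\ge\theta+\varepsilon\ \Rightarrow\ \Tr[P_{E,\theta}\,\omega_\N^{\otimes k}]\ge0.95.
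\]
\end{lemma}

\begin{proof}
Let $\Omega_-$ and $\Omega_+$ be the sets of states $\omega_\N$ arising in the two cases. They are compact and convex. If one is empty, take $P_{E,\theta}\in\{0,I\}$. Otherwise, Lemma~\ref{lem:fid}, (F3) and Sion's minimax theorem give
\[
\inf_{Y>0}\ \max_{\alpha\in\Omega_-,\,\beta\in\Omega_+}\tfrac12\big(\Tr[\alpha Y]+\Tr[\beta Y^{-1}]\big)=\max_{\alpha,\beta}F(\alpha,\beta)\le e^{-\varepsilon^2/4}.
\]
Choose $Y$ for which the maximum on the left is at most $e^{-\varepsilon^2/8}$. Rescale $Y$ so that $\max_\alpha\Tr[\alpha Y]=\max_\beta\Tr[\beta Y^{-1}]$. Both are then at most $e^{-\varepsilon^2/8}$. Let $P_{E,\theta}$ be the spectral projector of $Y^{\otimes k}$ onto $[1,\infty)$. Markov's inequality, applied to $Y^{\otimes k}$ and to its inverse, bounds both errors by $e^{-k\varepsilon^2/8}\le e^{-3}<0.05$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
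Apply Theorem~\ref{thm:states} to $\omega_\N^{\otimes k}$. Each copy of this state costs $k$ queries. For each test $E$, estimate the effects $P_{E,i\varepsilon}$ for $i=0,\dots,\lceil1/\varepsilon\rceil$. Output $i\varepsilon$ for the least $i$ whose estimate is below $1/2$.

Suppose that all estimates are accurate to within $1/4$. Such an $i$ exists because $E(\N)\le1$. Lemma~\ref{lem:effect} gives $E(\N)<(i+1)\varepsilon$. Minimality of $i$ gives $E(\N)>(i-1)\varepsilon$, which is trivial for $i=0$. There are at most $2M/\varepsilon$ effects, and the logarithm of the dimension is at most $k\nu$. Both bounds follow.
\end{proof}

\section{Query lower bounds}

In this section $\sS$ has no universal probe. Constants may depend on $\sS$.

\subsection{Pairs of channels that need different probes}

\begin{lemma}\label{lem:pairs}
There are integers $m,r$, channels $\cP_s^0,\cP_s^1\in\MIX_m$ for $s\in[r]$, and a distribution $\pi$ on $[r]$ such that
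\[
d_\diamond(\cP_s^0,\cP_s^1)\ge0.99\quad\text{for all }s,
\qquad
\E_{s\sim\pi}\,d_\rho(\cP_s^0,\cP_s^1)\le\tfrac14\quad\text{for all }\rho.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an information gap.} By Proposition~\ref{prop:product}, some $\mathsf O_{m_0}$ is empty. By compactness, finitely many ensembles $e_0,\dots,e_{u-1}$ in $\MIX_{m_0}$ have no common optimal probe. Hence
\[
a:=\sum_i\chi^*(e_i)\ >\ b:=\max_\rho\sum_i\chi(e_i,\rho).
\]
For $j\in\mathbb Z_u$, let $f_j:=e_j\otimes e_{j+1}\otimes\cdots\otimes e_{j+u-1}$, with indices modulo $u$. If $j$ is known, a product of optimal probes obtains information $a$ from $f_j$. If $j$ is uniform, Lemma~\ref{lem:chi}(b) gives
\begin{equation}\label{eq:gap}
\E_j\,\chi(f_j,\rho)\le b\qquad\text{for every }\rho.
\end{equation}

\emph{Step 2: random coding.} Fix $R\in(b,a)$ and let $L=\lceil Rk\rceil$. The secret $\kappa$ consists of independent uniform $j_1,\dots,j_k\in\mathbb Z_u$ and a codebook $C$. For each $w\in\{0,1\}^L$ and $t\in[k]$, the codebook contains an independent draw from $f_{j_t}$. Let $\N_{\kappa,w}$ be the tensor product of the $k$ channels drawn for $w$. For $l\in[L]$ and $c\in\{0,1\}$, let $\N^c_{\kappa,l}$ be the average of $\N_{\kappa,w}$ over the $w$ with $w_l=c$.

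Knowing $\kappa$, one can use the optimal probes and undo the cyclic shifts. This gives a random code for a fixed ensemble of states with Holevo information $a$. By (F5), a uniform message $W$ can be decoded with vanishing expected error. With $l$ uniform, it follows that
\begin{equation}\label{eq:bob}
\E_{\kappa,l}\,d_\diamond(\N^0_{\kappa,l},\N^1_{\kappa,l})\to1\qquad(k\to\infty).
\end{equation}

Now fix any probe $\rho$, possibly entangled across all sites, and call the output $Y$. Given $\mathbf j=(j_1,\dots,j_k)$, the output depends on $(W,C)$ only through the codeword of $W$, whose letters are independent. By Lemma~\ref{lem:chi}(b) and~\eqref{eq:gap},
\[
I(W;Y|\kappa)\le I(WC;Y|\mathbf j)=\E_{\mathbf j}\,\chi(f_{j_1}\otimes\cdots\otimes f_{j_k},\rho)\le kb.
\]
Thus $\sum_lH(W_l|Y\kappa)\ge H(W|Y\kappa)\ge(1-b/R)L$. Define $\beta\in[0,1)$ by $h((1-\beta)/2)=1-b/R$. Then (F4) and the concavity of $h$ imply
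\begin{equation}\label{eq:eve}
\E_{\kappa,l}\,d_\rho(\N^0_{\kappa,l},\N^1_{\kappa,l})\le\beta.
\end{equation}
Note that $\beta$ does not depend on $k$.

\emph{Step 3: parity.} Choose $\beta'\in(\beta,1)$ and $\ell$ with $(\beta')^\ell\le1/4$. Choose $\zeta>0$ with $(1-\zeta)^\ell\ge0.99$ and $\beta/(1-\zeta)\le\beta'$. By~\eqref{eq:bob}, we can fix $k$ so that the pair indexed by $(\kappa,l)$ has $d_\diamond\ge1-\zeta$ with probability at least $1-\zeta$. Condition on this event. Then~\eqref{eq:eve} holds with $\beta'$ in place of $\beta$.

Let $s$ consist of $\ell$ independent indices from the conditioned distribution. Let $\cP_s^c$ be the average of $\bigotimes_{i=1}^\ell\N^{c_i}_{\kappa_i,l_i}$ over the strings $(c_i)$ of parity $c$. Then
\[
\tfrac12(\cP^0_s-\cP^1_s)=\bigotimes_{i=1}^\ell\tfrac12(\N^0_{\kappa_i,l_i}-\N^1_{\kappa_i,l_i}),
\]
and both claims follow from (F2). The index $s$ takes finitely many values.
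\end{proof}

\subsection{Hiding behind a common channel}

\begin{proposition}\label{prop:hide}
There is $c_0>0$ with the following property. For all large $n$, there are a channel $\N_0\in\MIX_n$, a finitely supported random index $s$, channels $\N_s\in\MIX_n$, and tests $E_s$ such that
\begin{align}
E_s(\N_s)-E_s(\N_0)&\ge1-o(1)&&\text{uniformly in }s,\label{eq:far}\\
\E_s\,d_\rho(\N_s,\N_0)&\le2^{-c_0n}&&\text{for every }\rho.\label{eq:near}
\end{align}
\end{proposition}

\begin{proof}
Take the pairs of Lemma~\ref{lem:pairs} and write $\cP_i^c=\overline\cP_i+(-1)^c\Delta_i$, where $\overline\cP_i$ is the average of the pair. For each $i$, an optimal test reads $c$ from one use of $\cP_i^c$ with error at most $0.01$, for either value of $c$. We call it \emph{reader $i$}.

\emph{Two codes.} Let $k$ be large and let $L=\lceil k/(2r)\rceil$. For uniform $G\in\mathbb F_2^{L\times k}$, each nonzero $w\in\mathbb F_2^k$ satisfies $Gw=0$ with probability $2^{-L}$. We can therefore fix $G$ with
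\begin{equation}\label{eq:enum}
\sum_{w\ne0:\ Gw=0}(4r)^{-|w|}\le2^{-L}\Big(1+\frac1{4r}\Big)^k\le e^{-k/(11r)}.
\end{equation}
Let $\mathcal C$ be the row space of $G$. By the Gilbert--Varshamov bound, there is also an encoding $z\mapsto y(z)$ of $[r]^k$ into binary strings of length $C_0k$ with relative distance at least $1/4$. Here $C_0$ is an integer depending only on $r$. Put $\mathcal F_z:=\bigotimes_i\cP_1^{y_i(z)}$. Applying reader $1$ to each factor and decoding recovers $z$ with probability $1-o(1)$.

\emph{The channels.} Let $s\sim\pi^{\otimes k}$. With $z\in[r]^k$ and $c\in\mathcal C$ independent and uniform, define
\begin{align*}
\N_0&:=\E_z\ \mathcal F_z\otimes\bigotimes_{t=1}^k\overline\cP_{z_t},\\
\N_s&:=\E_{z,c}\ \mathcal F_z\otimes\bigotimes_{t=1}^k\Big(\overline\cP_{z_t}+\mathbf 1[z_t=s_t]\,(-1)^{c_t}\Delta_{z_t}\Big).
\end{align*}
Thus $\N_s$ writes a codeword on the blocks in $T:=\{t:z_t=s_t\}$, and it agrees with $\N_0$ on the others. These channels lie in $\MIX_{m(C_0+1)k}$. Take $k=\lfloor n/(m(C_0+1))\rfloor$ and pad with a fixed member of $\sS$.

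\emph{Proof of~\eqref{eq:near}.} Identify $w\in\mathbb F_2^k$ with its support. Expanding the product and using $\E_c(-1)^{c\cdot w}=\mathbf 1[Gw=0]$ gives
\[
\N_s-\N_0=\sum_{w\ne0:\ Gw=0}r^{-|w|}\Big(\bigotimes_{t\in w}\Delta_{s_t}\Big)\otimes\mathcal K_{s,w}.
\]
Here $\mathcal K_{s,w}$ is the average of the remaining factors, conditioned on $z_t=s_t$ for all $t\in w$. It is a channel, so it does not increase the trace norm. By (F2) and Lemma~\ref{lem:pairs}, the term indexed by $w$ has expected trace norm at most $(4r)^{-|w|}$ on any fixed input state. Now apply~\eqref{eq:enum}.

\emph{Proof of~\eqref{eq:far}.} The test $E_s$ applies reader $1$ to the factors of $\mathcal F_z$ and reader $s_t$ to block $t$, all in parallel. It decodes $z$ and computes $T$. It accepts if the bits read on $T$ are within Hamming distance $0.02|T|$ of the restriction of some word of $\mathcal C$.

Under $\N_0$, we may regard block $t$ as $\cP_{z_t}^{c_t}$ with independent uniform bits $c_t$. Under either channel, Chernoff bounds show that the following hold with probability $1-o(1)$, uniformly in $s$: the string $z$ is decoded correctly, $|T|\ge0.9k/r$, and at most $0.02|T|$ of the bits on $T$ are misread. Under $\N_s$ the test then accepts. Under $\N_0$ it can then accept only if the uniform string $c|_T$ is within distance $0.04|T|$ of a restricted codeword. Since $h(0.04)<1/4$, for $|T|\ge0.9k/r$ this has probability at most
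\[
2^L\,2^{-3|T|/4}\le2^{\,1+0.5k/r-0.675k/r}=o(1).\qedhere
\]
\end{proof}

\subsection{A lower bound linear in the number of tests}

The potential in the next proof is that of Regev and Schiff~\cite{RS08}. Their oracle marks one of $M$ orthogonal inputs. Here we first have to construct subspaces that play this role.

\begin{lemma}\label{lem:linear}
Let $\N_0$ and $\N_s$ be channels with input dimension $D$, where $s$ is a finitely supported random index. Suppose that $\E_sd_\rho(\N_s,\N_0)\le\eta$ for all $\rho$, with $0<\eta<1$. Let $1\le M\le\eta^{-1/4}$ and $\tau:=6+4\log D/\log(1/\eta)$. Then there are $s_1,\dots,s_M$ with the following property for all $\lambda\in(0,1)$. Any algorithm that accepts $\N_0$ with probability at least $2/3$, and accepts each $(1-\lambda)\N_0+\lambda\N_{s_j}$ with probability at most $1/3$, makes at least
\[
\frac{(1-\lambda)M}{400\,\lambda(\tau+2)}
\]
queries.
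\end{lemma}

\begin{proof}
Choose Stinespring isometries $V_0,V_s$ with a common environment. For a contraction $W_s$ on the environment, put $L_s:=I-V_0^\dagger W_sV_s$. By (F3),
\[
\min_{W_s}\Re\Tr[\rho L_s]=1-F(\N_0[\rho],\N_s[\rho])\le d_\rho(\N_0,\N_s).
\]
The function $\E_s\Re\Tr[\rho L_s]$ is affine in $\rho$ and in the tuple $(W_s)$, and both range over compact convex sets. By the minimax theorem, we can fix the $W_s$ so that $\E_s(L_s+L_s^\dagger)\le2\eta I$. Since $I-L_s$ is a contraction, $L_sL_s^\dagger\le L_s+L_s^\dagger$.

Let $\Pi_s$ be the spectral projector of $L_sL_s^\dagger$ onto eigenvalues above $M^{-2}$. Then
\[
\norm{(I-\Pi_s)L_s}\le1/M,\qquad\E_s\Pi_s\le2\eta M^2I.
\]
Draw $s_1,\dots,s_M$ independently and apply (F7) with $\mu=2\eta M^3\le2\eta^{1/4}$. The probability that $\norm{\sum_j\Pi_{s_j}}\ge\tau$ is at most $D\eta^{\tau/4}<1$. Fix an outcome with $\sum_j\Pi_{s_j}\le\tau I$, and abbreviate $s_j$ to $j$.

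Purify a $q$-query algorithm, giving each query a fresh environment. Let $\xi_t$ be its state vector after $t$ queries to $V_0$ and the subsequent processing. Let $\phi^j_t$ be the vector obtained when each query is replaced by the contraction
\[
G_j:=(1-\lambda)V_0+\lambda W_jV_j.
\]
Define the potential $\Xi_t:=\sum_j\norm{\xi_t-\phi_t^j}^2$, so that $\Xi_0=0$.

\emph{The final potential.} The isometry $\sqrt{1-\lambda}\,V_0\otimes\ket0+\sqrt\lambda\,V_j\otimes\ket1$ dilates $(1-\lambda)\N_0+\lambda\N_j$. Following it by the environment contraction $\sqrt{1-\lambda}\,I\otimes\bra0+\sqrt\lambda\,W_j\otimes\bra1$ gives $G_j$. The algorithm never touches the environments. Hence $|\langle\xi_q|\phi_q^j\rangle|$ is at most the fidelity between its final states for the two channels. These states are at trace distance at least $1/3$, so the fidelity is at most $\sqrt8/3$. Therefore
\[
\Xi_q\ge M(1-\sqrt8/3)^2\ge M/400.
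\]

\emph{One query.} The operations between queries preserve the potential. Write $\xi=\xi_t$ and $\phi=\phi_t^j$, and note that $\norm\phi\le1$. Since $V_0^\dagger(V_0-W_jV_j)=L_j$,
\begin{align*}
\norm{G_j\phi}^2&=(1-\lambda)\norm\phi^2+\lambda\norm{W_jV_j\phi}^2-\lambda(1-\lambda)\norm{(V_0-W_jV_j)\phi}^2\\
&\le\norm\phi^2-\lambda(1-\lambda)\norm{L_j\phi}^2.
\end{align*}
Using $V_0^\dagger G_j=I-\lambda L_j$, we obtain
\begin{align*}
\norm{V_0\xi-G_j\phi}^2-\norm{\xi-\phi}^2
&\le2\lambda|\langle\xi|L_j\phi\rangle|-\lambda(1-\lambda)\norm{L_j\phi}^2\\
&\le\frac{2\lambda}M+2\lambda\norm{\Pi_j\xi}\norm{L_j\phi}-\lambda(1-\lambda)\norm{L_j\phi}^2\\
&\le\frac{2\lambda}M+\frac\lambda{1-\lambda}\norm{\Pi_j\xi}^2.
\end{align*}
Summing over $j$ gives $\Xi_{t+1}-\Xi_t\le\lambda(\tau+2)/(1-\lambda)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Lemma~\ref{lem:linear} to the channels of Proposition~\ref{prop:hide}, with $\eta=2^{-c_0n}$, $D=d_A^n$, $\lambda=1/2+\varepsilon$, and $M'=\min\{M,\lfloor\eta^{-1/4}\rfloor\}$ indices. Then $\tau$ depends only on $\sS$. Use the tests $E_{s_1},\dots,E_{s_{M'}}$, repeating tests if $M'<M$.

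Each mixture $(1-\lambda)\N_0+\lambda\N_{s_j}$ lies in $\MIX_n$. For large $n$, its value on $E_{s_j}$ exceeds that of $\N_0$ by $\lambda(1-o(1))>2\varepsilon$. Run a shadow tomography algorithm, and accept if every estimate is within $\varepsilon$ of the corresponding value for $\N_0$. This solves the decision problem of Lemma~\ref{lem:linear}. The bound follows because $(1-\lambda)/\lambda\ge(1-2\varepsilon)/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:family}]
Regard each $\mathsf C_m$ as an alphabet. If all of these are tractable, apply Theorem~\ref{thm:main}(a) to $\MIX_1(\mathsf C_n)=\mathsf C_n$. If some $\mathsf C_m$ is hard, apply Theorem~\ref{thm:main}(b) to $\MIX_{\lfloor n/m\rfloor}(\mathsf C_m)$. This set embeds in $\mathsf C_n$ after padding with a fixed member of $\mathsf C_1$.
\end{proof}

\section{The structure of tractable noise models}

Following~\cite{WBHK20}, call $\sS$ \emph{seizable} with probe $\rho$ if one channel $\mathcal T$ satisfies $\Lambda(\cdot)=\mathcal T(\Lambda[\rho]\otimes\cdot)$ for all $\Lambda\in\sS$. By linearity, $\mathcal T^{\otimes n}$ then implements every $\N\in\MIX_n$ from $\N[\rho^{\otimes n}]$. By data processing, $\rho$ is universal. In particular, $\rho$ is universal if the states $\Lambda[\rho]$, $\Lambda\in\sS$, have mutually orthogonal supports. We now turn to necessary conditions.

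\subsection{Alphabets containing the identity}

\begin{proposition}\label{prop:stoch}
Suppose that $\id\in\conv\sS$ and that $\rho$ is universal. Let $\Lambda\in\conv\sS$ have Kraus operators $K_i$, and put $v_i:=\Tr[\rho K_i]$ and $f:=\sum_i|v_i|^2$. Then $\rho$ minimizes $\sigma\mapsto\sum_i|\Tr[\sigma K_i]|^2$, and
\[
\sum_i\overline{v_i}K_i=fI.
\]
In particular, $\ket{\psi_\rho}$ is an eigenvector of $\Lambda[\rho]$.
\end{proposition}

\begin{proof}
\emph{Step 1: tensor powers.} For a probe $\sigma$ on $A^k$, let
\[
f_k(\sigma):=\bra{\psi_\sigma}\Lambda^{\otimes k}[\sigma]\ket{\psi_\sigma}=\sum_{i_1,\dots,i_k}\big|\Tr[\sigma\,K_{i_1}\otimes\cdots\otimes K_{i_k}]\big|^2.
\]
Consider the ensemble that gives weight $\lambda$ to $\Lambda^{\otimes k}$ and $1-\lambda$ to the identity. As $\lambda\to0$, the largest eigenvalue of the average output is $1-\lambda(1-f_k(\sigma))+O(\lambda^2)$. The Holevo information is therefore
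\[
(1-f_k(\sigma))\,\lambda\log(1/\lambda)+O(\lambda).
\]
It follows that $\rho^{\otimes k}$ minimizes $f_k$ for every $k$. If $f=0$, there is nothing more to prove. Otherwise put $X:=f^{-1}\sum_i\overline{v_i}K_i$.

The derivative of $f_k$ at $\rho^{\otimes k}$ in the direction $\sigma-\rho^{\otimes k}$ is $2f^k(\Re\Tr[\sigma X^{\otimes k}]-1)$, and it is nonnegative. Hence, for every unit vector $u$, the number $z=\bra uX\ket u$ satisfies $\Re z^k\ge1$ for all $k\ge1$. This forces $z$ to be real and at least $1$. Thus $X$ is Hermitian and $X\ge I$.

Write $\psi=\psi_\rho$. Since $\Tr[\rho X]=1$, we have $X\ket\psi=\ket\psi$, and so $\Lambda[\rho]\ket\psi=fX\ket\psi=f\ket\psi$. Consequently $D(\psi\|\Lambda[\rho])=-\log f$.

\emph{Step 2: relative entropy.} For states $\alpha,\beta$ with weights $\lambda,1-\lambda$, the Holevo information lies between $\lambda D(\alpha\|\lambda\alpha+(1-\lambda)\beta)$ and $\lambda D(\alpha\|\beta)$. By lower semicontinuity, its ratio to $\lambda$ tends to $D(\alpha\|\beta)$. Universality thus gives, for every pure input state $\phi$,
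\begin{equation}\label{eq:relent}
D\big(\phi\,\|\,(\id\otimes\Lambda)(\phi)\big)\le-\log f.
\end{equation}

Suppose that $Xu=xu$ for a unit vector $u$ and some $x>1$. Add a unit vector $\ket*$ orthogonal to the reference space of $\psi$, and let $\ket\phi=\sqrt{1-\delta}\ket\psi+\sqrt\delta\ket*\ket u$. In the basis $\ket\psi,\ket*\ket u$, the compression of $(\id\otimes\Lambda)(\phi)$ to their span is
\[
Y_\delta=\begin{pmatrix}(1-\delta)f&\sqrt{\delta(1-\delta)}\,fx\\ \sqrt{\delta(1-\delta)}\,fx&\delta g\end{pmatrix},
\qquad g=\sum_i|\bra uK_i\ket u|^2\le1.
\]
As $\delta\to0$, its larger eigenvalue is $f+O(\delta)$ and its smaller eigenvalue is at most $\delta$. The leading eigenvector makes an angle $x\sqrt\delta+O(\delta^{3/2})$ with $\ket\psi$, while $\ket\phi$ makes an angle $\sqrt\delta+O(\delta^{3/2})$. Thus $\phi$ has weight $(x-1)^2\delta+O(\delta^2)$ on the other eigenvector. Pinching onto the span and its complement fixes $\phi$, so data processing gives
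\[
D\big(\phi\,\|\,(\id\otimes\Lambda)(\phi)\big)\ge-\bra\phi\log Y_\delta\ket\phi\ge-\log f+(x-1)^2\delta\log(1/\delta)-O(\delta).
\]
For small $\delta$ this contradicts~\eqref{eq:relent}. Hence $X=I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}(a) and (b)]
Necessity in (a) is Proposition~\ref{prop:stoch}. Conversely, assume~\eqref{eq:stoch}, and define $v_i$ and $f$ as above. Taking the trace against $\rho$ shows that the scalar in~\eqref{eq:stoch} is $f$. If $f>0$, then $\sqrt f\,I=\sum_i(\overline{v_i}/\sqrt f)K_i$, and the coefficients form a unit vector. A unitary change of Kraus representation therefore makes $\sqrt f\,I$ one of the Kraus operators. The sum $\sum_i|v_i|^2$ is unchanged, so all other Kraus operators $K$ have $\Tr[\rho K]=0$. Whether or not $f=0$, we obtain $\Lambda=f\id+(1-f)\Lambda'$ with $\Lambda'[\rho]$ orthogonal to $\psi_\rho$, unless $\Lambda=\id$, which is trivial. Thus $\rho$ is universal for $\{\id,\Lambda'\}$, and hence for $\{\id,\Lambda\}$.

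In (b), the condition says that the probe outputs are orthogonal, so it is sufficient. Conversely, let $\rho$ be universal and let $U,V$ represent distinct members. Following every member by $U^\dagger$ preserves universality and puts the identity in the alphabet. Proposition~\ref{prop:stoch} gives $\overline{\Tr[\rho U^\dagger V]}\,U^\dagger V\in\mathbb CI$. Since $U^\dagger V$ is not scalar, $\Tr[\rho U^\dagger V]=0$.
\end{proof}

\subsection{Alphabets containing depolarizing noise}

\begin{proof}[Proof of Theorem~\ref{thm:class}(c)]
\emph{Necessity.} Let $\rho$ be universal. By Proposition~\ref{prop:stoch} applied to $\mathcal D_q$, it minimizes $1-q+q\Tr[\sigma^2]/d$. Hence $\rho=I/d$.

Fix $n$ and a traceless Hermitian operator $Z$ on the reference system $R^n$. We also write $Z$ for $Z\otimes I$. Let $\mathcal V$ be the real span of the Choi states of $\MIX_n$. Every $X\in\mathcal V$ has scalar marginal on $R^n$, so $\Tr[ZX]=0$. Moreover $I\in\mathcal V$, because the single-site identity matrix is a linear combination of $J(\id)$ and $J(\mathcal D_q)$.

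Apply $g_t:=(I+tZ)/\sqrt{1+t^2\Tr[Z^2]/d^n}$ to the reference half of the maximally entangled state, where the trace is over $R^n$. This gives a normalized input state, and the output is $g_t\omega g_t$ for a channel with Choi state $\omega$. If $\omega>0$, then
\[
\frac d{dt}\Big|_{t=0}H(g_t\omega g_t)=-2\Psi(\omega),\qquad\Psi(\omega):=\Tr[Z\,\omega\log\omega].
\]
By universality, the Holevo information of every ensemble is maximal at $t=0$. Hence $\Psi(\sum_xp_x\omega_x)=\sum_xp_x\Psi(\omega_x)$ for all positive definite Choi states $\omega_x$ of $\MIX_n$.

Since $J(\mathcal D_q)^{\otimes n}>0$, these states form a convex set with nonempty interior in $\{X\in\mathcal V:\Tr X=1\}$. The function $\Psi$ is real analytic on the convex set of all positive definite elements of this affine space. It is therefore affine on that whole set, and in particular near $I/d^{2n}$.

It follows that $\Tr[Z(I+tX)\log(I+tX)]$ is affine in small $t$ for each traceless $X\in\mathcal V$. All Taylor coefficients of $(1+y)\log(1+y)$ of order at least two are nonzero, so $\Tr[ZX^k]=0$ for $k\ge2$. This also holds for $k=0,1$. By adding multiples of $I$, it holds for all $X\in\mathcal V$. Polarization gives
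\[
\sum_{\pi\in S_k}\Tr[ZX_{\pi(1)}\cdots X_{\pi(k)}]=0\qquad(X_1,\dots,X_k\in\mathcal V).
\]

It remains to separate the orderings, and for this we let $n$ vary. Take $X_i=J(\Lambda_i)^{\otimes n}$ and $Z=Z_1^{\otimes n}$, with $Z_1$ traceless and Hermitian. Then
\[
\sum_{\pi\in S_k}c_\pi^{\,n}=0\quad\text{for all }n\ge1,\qquad
c_\pi:=\Tr[Z_1J(\Lambda_{\pi(1)})\cdots J(\Lambda_{\pi(k)})].
\]
By Newton's identities, finitely many complex numbers whose power sums all vanish are zero. Thus every $c_\pi$ is zero. Since $Z_1$ was arbitrary, \eqref{eq:words} follows.

\emph{Sufficiency.} Let $\mathfrak A$ be the unital $*$-algebra generated by the Choi states of $\sS$. Let $\mathcal E$ be the trace-preserving conditional expectation onto $\mathfrak A$. By~\eqref{eq:words}, $\Tr_B\mathcal E(Y)=\Tr[Y]\,I/d$ for all $Y$. With $\Phi$ the maximally entangled state, define
\[
\mathcal T(Y\otimes X):=d^2\bra\Phi_{RA}\big(\mathcal E(Y)_{RB}\otimes X_A\big)\ket\Phi_{RA}=d\Tr_R[(X^{\mathsf T}\otimes I)\mathcal E(Y)].
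\]
The first expression shows that $\mathcal T$ is completely positive, and the second that it preserves the trace. Since $\mathcal E$ fixes $J(\Lambda)$, we have $\mathcal T(J(\Lambda)\otimes X)=\Lambda(X)$. Thus $\sS$ is seizable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pauli}]
(a) Pauli channels have Bell-diagonal Choi states, which satisfy~\eqref{eq:words}. Conversely, let $\sS$ be tractable. Then every element of the algebra $\mathfrak A$ above has scalar marginal on $R$. The projector $\Phi=J(\id)$ belongs to $\mathfrak A$, and it is central by Proposition~\ref{prop:stoch}. Its complement has dimension three.

Suppose that $\mathfrak A$ is noncommutative. Its restriction to the complement is then $M_3$ or $M_2\oplus\mathbb C$. Hence $\mathfrak A$ contains $\ket u\!\bra u$, $\ket v\!\bra v$ and $\ket u\!\bra v$ for some orthonormal $u,v$. The first two have scalar marginals, so $\ket u=(I\otimes U)\ket\Phi$ and $\ket v=(I\otimes V)\ket\Phi$ for unitaries $U,V$. But then $\Tr_B\ket u\!\bra v=(V^\dagger U)^{\mathsf T}/2$ is invertible and traceless, so it is not scalar. This is a contradiction.

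Thus $\mathfrak A$ is commutative. Its minimal projectors other than $\Phi$ have ranks $(3)$, $(1,2)$ or $(1,1,1)$. Those of rank one are Choi states of traceless unitaries, that is, of rotations by $\pi$, and their axes are mutually orthogonal. Complete these axes to an orthonormal frame. Then $\mathfrak A$ is diagonal in the Bell basis of that frame, which proves the claim.

(b) Suppose that $\rho$ is universal. By Proposition~\ref{prop:stoch}, $\Tr[\rho P]=0$ for every Pauli operator $P\ne I$, so $\rho$ is maximally mixed. For each $P$, follow all members of the alphabet by $P$ and apply Proposition~\ref{prop:stoch} again. This shows that $(I\otimes P)\ket\Phi$ is an eigenvector of $J(\Lambda)$. So $J(\Lambda)$ is Bell diagonal and $\Lambda$ is a Pauli channel, a contradiction.
\end{proof}

\subsection{Classical alphabets}

Let $\sS=\{\Lambda_a\}$ be finite, where $\Lambda_a$ measures its input in a fixed basis and, on outcome $x$, outputs the basis state $y$ with probability $W_a(y|x)$. Each input $x$ defines a classical channel from $a$ to an output $Y_x$. Following K\"orner and Marton~\cite{KM77}, call $x$ \emph{less noisy} than $x'$ if $I(U;Y_x)\ge I(U;Y_{x'})$ for every joint distribution of $a$ and a finite variable $U$.

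\begin{proposition}\label{prop:classical}
A finite classical alphabet is tractable if and only if some input is less noisy than every other input.
\end{proposition}

\begin{proof}
Ensembles in $\MIX_n$ arise from joint distributions of $U$ and $(a_1,\dots,a_n)$. The output for a probe $\sigma$ can be simulated by sampling a string $\mathbf x$ from the diagonal of $\sigma$, querying $\mathbf x$, and preparing a reference state that depends only on $\mathbf x$. Hence
\[
\chi(e,\sigma)\le\sum_{\mathbf x}\bra{\mathbf x}\sigma\ket{\mathbf x}\,\chi(e,\ket{\mathbf x}\!\bra{\mathbf x}).
\]
If $\rho$ is universal, every $x$ with $\bra x\rho\ket x>0$ is therefore optimal for all single-site ensembles. This is the stated condition.

Conversely, let $x$ be less noisy than every other input. Change one coordinate of an input string to $x$. Apply the less-noisy inequality conditionally on the other outputs. By the chain rule, the information about $U$ does not decrease. Repeating this for each coordinate shows that $\ket x\!\bra x$ is universal.
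\end{proof}

\begin{remark}[Tractable does not imply seizable]
Let $a$ be a bit. Input $0$ reveals $a$ with probability $1/4$ and erases it otherwise. Input $1$ returns $a$ flipped with probability $1/4$. An erasure channel with erasure probability at most $4p(1-p)$ is less noisy than a binary symmetric channel with crossover probability $p$~\cite{Nair10}, so this alphabet is tractable. For uniform $a$, input $0$ gives strictly more information, since $1/4>1-h(1/4)$. Hence $\ket0\!\bra0$ is the only universal probe. It separates the two channels by trace distance $1/4$, whereas $d_\diamond=1/2$. The alphabet is therefore not seizable.
\end{remark}

\end{document}
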